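\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\p{\partial}
\def\ES{H^2_0(\O)}
\def\cN{\mathcal{N}}
\def\tTh{\tilde T_h}
\def\tcN{\widetilde\cN}
\def\tV{\widetilde V}
\def\tA{\tilde A}
\def\BOL{B_{\scriptscriptstyle\rm OL}}
\def\BTL{B_{\scriptscriptstyle\rm TL}}

\title[Schwarz Preconditioners for the Plate Obstacle Problem]
{A Short Analysis of Additive Schwarz Preconditioners for the Plate Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brenner, Davis and Sung bounded the condition numbers of one-level and two-level additive Schwarz
preconditioners, uniformly in the active set, for the obstacle problem of clamped plates discretized
by a flat-top partition of unity method. We give a simpler proof of their bounds under the same
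assumptions. The truncation of the coarse space is written as multiplication by a smooth cutoff
function, which is then absorbed into the partition of unity for the subdomains. All the bounds
follow from a single product rule estimate, without inverse estimates, discrete norms or $L_2$
projections.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}
Consider a clamped Kirchhoff plate that occupies a bounded polygon $\O\subset\R^2$, carries a load
$f\in L_2(\O)$, and lies above an obstacle $\psi\in C(\bar\O)\cap C^2(\O)$ that is negative on
$\p\O$. Its displacement minimizes
\begin{equation}\label{eq:Energy}
 \frac12 a(v,v)-\int_\O fv\,dx,\qquad\text{where}\quad a(v,w)=\int_\O D^2v:D^2w\,dx,
\end{equation}
among the functions $v\in\ES$ with $v\geq\psi$. Thus the energy norm is $|\cdot|_{H^2(\O)}$.

If this problem is discretized by the partition of unity method of \cite{BDS:2014} and solved by a
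primal-dual active set algorithm \cite{HIK:2003}, then every iteration requires the inversion of an
operator $\tA_h$ posed on the inactive nodes. Brenner, Davis and Sung \cite{BDS:2018} constructed a
two-level additive Schwarz preconditioner $\BTL$ for $\tA_h$. Their main result
\cite[Theorem~6.2]{BDS:2018} is the estimate
\begin{equation}\label{eq:Main}
 \kappa(\BTL\tA_h)\leq C\min\big((H/h)^4,\delta^{-4}\big),
\end{equation}
with $C$ independent of the active set. Here the fine patches have size $h$, the subdomains and the
coarse patches have size $H$, and the subdomains form a cover of bounded multiplicity with overlap
$\delta\geq h$. Our purpose is to give a simpler proof of \eqref{eq:Main} in the same setting.

The difficulty in \eqref{eq:Main} is that the coarse functions are truncated at an arbitrary set of
nodes. In \cite{BDS:2018} it is handled by a separate approximation lemma for a truncated $L_2$
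projection. That lemma rests on a discrete norm equivalence, on $L_2$ bounds for truncation and
interpolation, and on inverse estimates. We observe instead that nodal interpolation cannot
distinguish truncation from multiplication by a smooth cutoff function $\chi$ that varies on the
scale $h$. If $\psi_j$ are the partition of unity functions for the subdomains, then the products
$\chi\psi_j$ behave like those for an overlap of width $h$. The computation that proves the
one-level bound $\delta^{-4}$ therefore proves the bound $(H/h)^4$ as well, and no approximation
lemma is needed.

The framework we use is that of Dryja and Widlund \cite{DW:1987,TW:2005}. For plates without
obstacles it was developed in \cite{Zhang:1996,Brenner:1996}, and in \cite{BDS:2017} for the present
discretization. Truncated preconditioners for the linear systems of active set methods appear in the
work of Hoppe and Kornhuber \cite{HK:1994} on second order problems (see also \cite{GK:2009}). The
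analysis of \cite{BDS:2018} was carried over to a state constrained control problem in
\cite{BDS:OC}, and $C^0$ interior penalty discretizations are treated in \cite{BSW:2022}. Park
\cite{Park:2023} analyzed a different two-level method, whose subproblems are themselves
variational inequalities.

Our decompositions are those of \cite{BDS:2018}, with the coarse interpolant in place of the $L_2$
projection, and interpolating a product with a cutoff function is a routine finite element device.
The contribution here is the use of that device to eliminate the truncation from the analysis.

Sections~\ref{sec:PUM}--\ref{sec:DD} describe the discretization, the auxiliary systems and the
subdomains. The cutoff function appears in Section~\ref{sec:PDAS}. The condition number estimates
are proved in Section~\ref{sec:Schwarz}, and Section~\ref{sec:Conclusions} compares the two proofs.
We write $C$ for positive constants that do not depend on $h$, $H$, $\delta$, the number $J$ of
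subdomains, or the active set.

\section{A Partition of Unity Method}\label{sec:PUM}
The discrete space of \cite{BDS:2014,BDS:2018} is
\begin{equation*}
 V_h=\sum_{i=1}^n\phi_iV_i\subset\ES.
\end{equation*}
The nonnegative functions $\phi_i$ form a partition of unity on $\O$. They are supported in patches
$\O_i$ of diameter $\approx h$ and satisfy $|\phi_i|_{W^k_\infty(\R^2)}\leq Ch^{-k}$ for
$k=0,1,2$. The space $V_i$ consists of biquadratic polynomials on $\O_i$ that satisfy the clamped
boundary conditions. Its members are determined by their values at the nodes of $\O_i$, which form a
scaled copy of a reference configuration inside the flat-top region where $\phi_i=1$.

Let $\cN_h$ be the set of all these nodes. For $\zeta\in\ES$, the interpolant $\Pi_h\zeta$ is the
unique member of $V_h$ that agrees with $\zeta$ on $\cN_h$. It satisfies the estimate of
Bramble--Hilbert type \cite[(2.9)]{BDS:2014}
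\begin{equation}\label{eq:Interpolation}
 |\zeta-\Pi_h\zeta|_{H^k(\O)}\leq Ch^{2-k}|\zeta|_{H^2(\O)}
 \qquad\forall\,\zeta\in\ES,\quad k=0,1,2.
\end{equation}
In particular $\Pi_h$ is bounded in the energy norm.

The construction also provides a constant $c_0>0$, independent of $h$, such that
\begin{equation}\label{eq:Separation}
 |p-q|\geq c_0h\qquad\text{for distinct }p,q\in\cN_h.
\end{equation}
For two nodes of the same patch this holds by scaling. If $p$ is a node of $\O_i$ and $q$ is a node
of another patch, then $1=\phi_i(p)-\phi_i(q)\leq Ch^{-1}|p-q|$.

\section{The Auxiliary Systems of the Active Set Algorithm}\label{sec:PDAS}
The discrete problem is to minimize \eqref{eq:Energy} over the functions $v\in V_h$ with
$v\geq\psi$ on $\cN_h$. An iteration of the primal-dual active set algorithm sets $v=\psi$ at the
active nodes and solves for the values on the set $\tcN_h$ of the remaining nodes. From now on
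$\tcN_h$ is an arbitrary nonempty subset of $\cN_h$.

The truncation $\tTh:V_h\longrightarrow V_h$ keeps the nodal values on $\tcN_h$ and replaces the
others by $0$. With $\tV_h=\tTh V_h$, the operator to be preconditioned is
$\tA_h:\tV_h\longrightarrow\tV_h'$, where $\langle\tA_hv,w\rangle=a(v,w)$ for $v,w\in\tV_h$.

Fix a smooth function $\beta$ with compact support in the open unit disc and $\beta(0)=1$, and put
\begin{equation*}
 \chi(x)=\sum_{p\in\tcN_h}\beta\Big(\frac{2(x-p)}{c_0h}\Big).
\end{equation*}
By \eqref{eq:Separation}, the summands have disjoint supports, and $\chi$ equals $1$ on $\tcN_h$ and
$0$ on $\cN_h\setminus\tcN_h$. Hence, for every choice of $\tcN_h$,
\begin{equation}\label{eq:Cutoff}
 |\chi|_{W^k_\infty(\O)}\leq Ch^{-k}\quad(k=0,1,2)
 \qquad\text{and}\qquad
 \tTh\Pi_h\zeta=\Pi_h(\chi\zeta)\quad\forall\,\zeta\in\ES.
\end{equation}

\section{Domain Decomposition}\label{sec:DD}
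As in \cite[Section~4]{BDS:2018}, we cover $\O$ by subdomains $D_1,\ldots,D_J$ of diameter
$\approx H$ so that no point lies in more than $N_c$ of them. Their overlap $\delta$, where
$h\leq\delta\leq CH\leq C$, enters through functions $\psi_j\in W^2_\infty(\R^2)$ such that
\begin{equation}\label{eq:PU}
 \sum_{j=1}^J\psi_j=1\ \text{on }\bar\O,\qquad
 \psi_j=0\ \text{on }\O\setminus D_j,\qquad
 |\psi_j|_{W^k_\infty(\O)}\leq C\delta^{-k}\quad(k=0,1,2).
\end{equation}

Let $V_H\subset\ES$ be a space of the type in Section~\ref{sec:PUM} with patches of diameter
$\approx H$, so that its interpolation operator $\Pi_H$ satisfies \eqref{eq:Interpolation} with $H$
in place of $h$. The coarse and local subspaces of $\tV_h$ are
\begin{equation*}
 \tV_0=\tTh\Pi_hV_H,\qquad
 \tV_j=\{v\in\tV_h:\,v=0\text{ on }\cN_h\setminus D_j\}\quad(1\leq j\leq J).
\end{equation*}

Let $v_j\in\tV_j$ for $1\leq j\leq J$. Then $v_j$ vanishes near a point $x$ unless $D_j$ contains a
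node within distance $Ch$ of $x$. By \eqref{eq:Separation} there are at most $C$ such nodes, and
hence at most $N=CN_c$ such indices $j$. The Cauchy--Schwarz inequality, applied at each $x$, gives
the familiar bound
\begin{equation}\label{eq:Overlap}
 \Big|\sum_{j=1}^Jv_j\Big|_{H^2(\O)}^2\leq N\sum_{j=1}^J|v_j|_{H^2(\O)}^2.
\end{equation}

\section{One-Level and Two-Level Additive Schwarz Preconditioners}\label{sec:Schwarz}
For $0\leq j\leq J$, let $I_j:\tV_j\longrightarrow\tV_h$ be the inclusion and $A_j=I_j^t\tA_hI_j$.
The preconditioners of \cite{BDS:2018} are
\begin{equation*}
 \BOL=\sum_{j=1}^JI_jA_j^{-1}I_j^t\qquad\text{and}\qquad\BTL=\sum_{j=0}^JI_jA_j^{-1}I_j^t.
\end{equation*}
We use the textbook criterion for additive Schwarz operators \cite[Section~7.1]{BScott:2008}. For
either preconditioner $B$, with $j$ running over the corresponding range, suppose that
\begin{itemize}
 \item[(i)] $\big|\sum_jv_j\big|_{H^2(\O)}^2\leq C_1\sum_j|v_j|_{H^2(\O)}^2$ for all
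 $v_j\in\tV_j$, and
 \item[(ii)] each $v\in\tV_h$ can be written as $\sum_jv_j$ with $v_j\in\tV_j$ and
 $\sum_j|v_j|_{H^2(\O)}^2\leq C_2|v|_{H^2(\O)}^2$.
\end{itemize}
Then the eigenvalues of $B\tA_h$ lie in $[1/C_2,C_1]$, so that the ratio $\kappa(B\tA_h)$ of the
extreme eigenvalues is at most $C_1C_2$.

\begin{theorem}[{\cite[Theorems~5.1 and 6.2]{BDS:2018}}]\label{thm:Main}
In the setting of Sections~\ref{sec:PUM}--\ref{sec:DD},
\begin{equation*}
 \kappa(\BOL\tA_h)\leq C\delta^{-4}\qquad\text{and}\qquad
 \kappa(\BTL\tA_h)\leq C\min\big((H/h)^4,\delta^{-4}\big),
\end{equation*}
with a constant $C$ that does not depend on $h$, $H$, $J$, $\delta$ or $\tcN_h$.
\end{theorem}

\begin{proof}
By \eqref{eq:Overlap}, condition (i) holds with $C_1=2N$. To verify (ii) for $v\in\tV_h$, take
either
\begin{equation*}
 \text{(a)}\quad(\theta,w,\epsilon,\rho)=(1,0,\delta,1)\qquad\text{or}\qquad
 \text{(b)}\quad(\theta,w,\epsilon,\rho)=(\chi,\Pi_Hv,h,H).
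\end{equation*}
In both cases $\epsilon\leq C\rho$ and, for $k=0,1,2$,
\begin{equation}\label{eq:Scales}
 |\theta\psi_j|_{W^k_\infty(\O)}\leq C\epsilon^{-k},\qquad
 |v-w|_{H^k(\O)}\leq C\rho^{2-k}|v|_{H^2(\O)}.
\end{equation}
The first bound follows from \eqref{eq:Cutoff}, \eqref{eq:PU} and $h\leq\delta$. The second is the
Poincar\'e--Friedrichs inequality in case (a), and \eqref{eq:Interpolation} for $\Pi_H$ in case (b).

Define
\begin{equation*}
 v_0=\Pi_h(\theta w),\qquad v_j=\Pi_h\big(\theta\psi_j(v-w)\big)\quad(1\leq j\leq J).
\end{equation*}
Then $v_0\in\tV_0$ by \eqref{eq:Cutoff}, and $v_j\in\tV_j$ because $\theta(v-w)$ vanishes on
$\cN_h\setminus\tcN_h$ and $\psi_j$ vanishes outside $D_j$. Moreover
$\sum_{j=0}^Jv_j=\Pi_h(\theta v)=v$. The boundedness of $\Pi_h$, the product rule and
\eqref{eq:Scales} give
\begin{equation}\label{eq:Product}
 \sum_{j=1}^J|v_j|_{H^2(\O)}^2
 \leq C\sum_{j=1}^J\sum_{k=0}^2\epsilon^{2k-4}|v-w|_{H^k(D_j)}^2
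 \leq CN_c(\rho/\epsilon)^4|v|_{H^2(\O)}^2.
\end{equation}
By \eqref{eq:Overlap}, the remaining term $v_0=v-\sum_{j=1}^Jv_j$ obeys a bound of the same form.
Thus (ii) holds for $\BTL$ with $C_2=C\delta^{-4}$ in case (a), and with $C_2=C(H/h)^4$ in case
(b). Since $v_0=0$ in case (a), that case also covers $\BOL$.
\end{proof}

\begin{remark}\label{rem:ShapeRegular}\rm
The refinement for shape regular subdomains noted in \cite[Remarks~5.3 and 6.4]{BDS:2018} can also be
read off from \eqref{eq:Product}. Assume in addition that the subdomains are uniformly Lipschitz
after scaling to unit diameter, and that $\nabla\psi_j$ vanishes on $D_j\setminus S_j$, where $S_j$
is the set of points of $D_j$ within distance $C\delta$ of $\p D_j$. The strip estimate of Dryja and
Widlund \cite[Lemma~3.10]{TW:2005} then states that
\begin{equation*}
 \|\zeta\|_{L_2(S_j)}^2\leq C\delta\big(H^{-1}\|\zeta\|_{L_2(D_j)}^2+H|\zeta|_{H^1(D_j)}^2\big)
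 \qquad\forall\,\zeta\in H^1(D_j).
\end{equation*}
In case (a) the terms with $k=0,1$ in \eqref{eq:Product} come with a derivative of $\psi_j$, so
$D_j$ may be replaced there by $S_j$. Applying the strip estimate to $v$ and $\nabla v$ gains a
factor $\delta/H$ in these terms. Hence $\delta^{-4}$ may be replaced by $\delta^{-3}H^{-1}$ in both
estimates of Theorem~\ref{thm:Main}.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
The proof in \cite{BDS:2018} consists of a product rule estimate for the one-level decomposition, an
approximation lemma in three norms for the truncated $L_2$ projection, and a second product rule
estimate for the two-level decomposition. Here the single estimate \eqref{eq:Product} replaces all
three. The cutoff function is needed only in the analysis, and the preconditioners are unchanged.

The argument also accounts for the form of the bound. Without an obstacle the same computation, with
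$(\theta,w,\epsilon,\rho)=(1,\Pi_Hv,\delta,H)$, yields the classical estimate $(H/\delta)^4$. An
active set multiplies the partition of unity by $\chi$, and this replaces the overlap $\delta$ by
$h$.

\begin{thebibliography}{99}

\bibitem{Brenner:1996}
S.C. Brenner, A two-level additive Schwarz preconditioner for nonconforming plate elements,
\emph{Numer. Math.} 72 (1996), 419--447.

\bibitem{BDS:2014}
S.C. Brenner, C.B. Davis and L.-Y. Sung, A partition of unity method for the displacement obstacle
problem of clamped Kirchhoff plates, \emph{J. Comput. Appl. Math.} 265 (2014), 3--16.

\bibitem{BDS:2017}
S.C. Brenner, C.B. Davis and L.-Y. Sung, A two-level additive Schwarz domain decomposition
preconditioner for a flat-top partition of unity method, in \emph{Meshfree Methods for Partial
Differential Equations VIII}, Springer, 2017, 1--16.

\bibitem{BDS:2018}
S.C. Brenner, C.B. Davis and L.-Y. Sung, Additive Schwarz preconditioners for the obstacle problem
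of clamped Kirchhoff plates, arXiv:1809.06311, 2018.

\bibitem{BDS:OC}
S.C. Brenner, C.B. Davis and L.-Y. Sung, Additive Schwarz preconditioners for a state constrained
elliptic distributed optimal control problem discretized by a partition of unity method,
arXiv:1811.07809, 2018.

\bibitem{BScott:2008}
S.C. Brenner and L.R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, third
edition, Springer, 2008.

\bibitem{BSW:2022}
S.C. Brenner, L.-Y. Sung and K. Wang, Additive Schwarz preconditioners for $C^0$ interior penalty
methods for the obstacle problem of clamped Kirchhoff plates, \emph{Numer. Methods Partial
Differential Equations} 38 (2022), 102--117.

\bibitem{DW:1987}
M. Dryja and O.B. Widlund, An additive variant of the Schwarz alternating method in the case of many
subregions, Technical Report 339, Courant Institute, 1987.

\bibitem{GK:2009}
C. Gr\"aser and R. Kornhuber, Multigrid methods for obstacle problems, \emph{J. Comput. Math.} 27
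(2009), 1--44.

\bibitem{HIK:2003}
M. Hinterm\"uller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton
method, \emph{SIAM J. Optim.} 13 (2003), 865--888.

\bibitem{HK:1994}
R.H.W. Hoppe and R. Kornhuber, Adaptive multilevel methods for obstacle problems, \emph{SIAM J.
Numer. Anal.} 31 (1994), 301--323.

\bibitem{Park:2023}
J. Park, Additive Schwarz methods for fourth-order variational inequalities, arXiv:2301.07260, 2023.

\bibitem{TW:2005}
A. Toselli and O.B. Widlund, \emph{Domain Decomposition Methods -- Algorithms and Theory}, Springer,
2005.

\bibitem{Zhang:1996}
X. Zhang, Two-level Schwarz methods for the biharmonic problem discretized by conforming $C^1$
elements, \emph{SIAM J. Numer. Anal.} 33 (1996), 555--570.

\end{thebibliography}
\end{document}
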